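\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{\LARGE \bf Distributed Model-free Feedback Optimization:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents can drive a plant toward an optimal steady state without a model, by probing its inputs at random and averaging the observed costs. Wang, He, Belgioioso, Bolognani, and D\"orfler designed such a controller and bounded its mean-square error by a geometric term plus a constant. We give a short, self-contained proof of their bound by treating each delayed step as an approximate subgradient step at the current input. We keep their step-size condition and their rate $\rho$, understood to satisfy $|\rho|<1$. The local objectives must be Lipschitz, and their average must be convex, smooth, and strongly convex with modulus $m>1$ on the input set. Like the original hypotheses, these cannot be met when that set is the whole space. Our argument therefore also covers the projected controller on bounded sets, where they can. The constants are the original ones, except that one moment bound must also cover the very first step. An example shows that this correction is needed.
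\end{abstract}

\section{Introduction}
Power grids and other large networks have to be operated near an optimal steady state, although their models and disturbances are poorly known. Online feedback optimization (OFO) addresses this task by running an optimization algorithm on live measurements \cite{Hauswirth}. When even the sensitivities of the plant are unavailable, gradients can be estimated from cost values at randomly perturbed inputs \cite{Nesterov,Zhang,He}.

In a network, each agent sees only its own cost. The agents may relay tables of difference quotients \cite{Tang}, run several consensus rounds per update \cite{ZhangZavlanos}, or mix local gradient estimates \cite{Jiang}. Wang et al.\ \cite{Wang} instead keep a queue of $\tau$ past costs and average it once per update. Their main result \cite[Theorem~1]{Wang} asserts linear convergence in mean square to a neighborhood of the optimum.

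The queue makes the gradient estimate both biased and $\tau$ steps old. The proof in \cite{Wang}, which is the only one we know, first bounds three coupled second moments. It then applies strong convexity at the old input and transfers the decrease to the current input through a four-term decomposition and a further cross-term estimate. General analyses of delayed stochastic gradients \cite{Agarwal,Stich} do not apply directly, since they assume an unbiased oracle with a given noise bound.

In this paper, we avoid that transfer. We move from the old input to the current one in \emph{function value}, which costs a single Lipschitz estimate, and only then use strong convexity. We also take the conditional mean before estimating the consensus error, so that one second moment suffices. The result is a scalar recursion that dominates the one in \cite{Wang}, for the same step sizes and under weaker assumptions, with or without projection. It yields the bound of \cite{Wang} whenever the rate satisfies $|\rho|<1$ and the moment constant covers the first step. Section~\ref{sec:unconstrained} explains these two points, as well as an inconsistency in the original hypotheses.

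The ingredients have precedents. Paying for a stale subgradient by the distance traveled is the device of Nedi\'c, Bertsekas, and Borkar \cite{Nedic}; see also \cite{Langford}. Agarwal and Duchi \cite{Agarwal} use the independence of the delayed noise from the current iterate. Our moment induction adapts \cite[Lemma~6]{Zhang}, and inexact consensus is treated as a bias in \cite{ZhangZavlanos}. Our contribution is to combine these ideas into a short proof for this controller. No result of these papers is assumed.

\section{Problem Formulation and Preliminaries}
We write $w(i)$ for the $i$-th entry of a vector $w$, $\odot$ for the entrywise product, and $J=\frac1N\mathbf{1}\mathbf{1}^\top$.

\subsection{Problem Formulation}
A plant shared by $N$ agents has the steady-state map $y=h(u,d)$, where the disturbance $d$ is fixed. Agent $i$ chooses $u(i)$ and observes the cost $\obj_i(u)=\Phi_i(u(i),y(i))$. Together, the agents seek the solution $u^*$ of
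\begin{equation*}
  \min_{u\in\U}\ \obj(u)\triangleq\frac1N\sum_{i=1}^N\obj_i(u),
\end{equation*}
where $\U$ is a product of nonempty closed intervals. The unconstrained setting is $\U=\R^N$.

\begin{assumption}\label{ass:obj}
Each $\obj_i$ is $L_0$-Lipschitz on $\R^N$. The average $\obj$ is convex and $L_1$-smooth on $\R^N$, and $m$-strongly convex on $\U$.
\end{assumption}

\begin{assumption}\label{ass:W}
The weight matrix $W$ of the communication graph is symmetric and doubly stochastic.
\end{assumption}

Both follow from the assumptions of \cite{Wang}, where every $\obj_i$ is Lipschitz, smooth, and strongly convex, and $W$ has Metropolis weights. For bounded $\U$, Assumption~\ref{ass:obj} holds, for example, when $h$ is affine and $\Phi_i=H(u(i))+H(y(i))$, with $H$ a Huber function that is quadratic on every input interval. Strong convexity and the optimality of $u^*$ give
\begin{equation}\label{eq:growth}
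  \obj(u)-\obj(u^*)\ge\tfrac m2\norm{u-u^*}^2,\qquad u\in\U.
\end{equation}
The left-hand side is at most $L_0\norm{u-u^*}$, so
\begin{equation}\label{eq:radius}
  \norm{u-u^*}\le 2L_0/m,\qquad u\in\U.
\end{equation}

\subsection{Gradient Estimation}
For an $L_0$-Lipschitz function $\zeta$ and $\delta>0$, let $\zeta_\delta(u)=\E[\zeta(u+\delta v)]$ with $v\sim\mathcal N(0,I)$, as in \cite{Nesterov}. This function is again $L_0$-Lipschitz, and differentiating the Gaussian density gives
\begin{equation}\label{eq:gauss}
  \nabla\zeta_\delta(u)=\tfrac1\delta\E[\zeta(u+\delta v)v],
  \qquad \norm{\nabla\zeta_\delta(u)}\le L_0 .
\end{equation}
We abbreviate $f_i=(\obj_i)_\delta$ and $f=\obj_\delta=\frac1N\sum_if_i$. The function $f$ is convex. Taking expectations in
$0\le\obj(u+\delta v)-\obj(u)-\delta\nabla\obj(u)^\top v\le\frac12L_1\delta^2\norm{v}^2$ shows that
\begin{equation}\label{eq:sandwich}
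  \obj\le f\le\obj+\tfrac12L_1\delta^2N .
\end{equation}

\section{The Distributed Model-free OFO Controller}
We recall \cite[Algorithm~1]{Wang}. Fix a queue length $\tau\ge1$, a step size $\eta>0$, and $u_0\in\U$. Let $v^\init_0,\dots,v^\init_{\tau-1},v_0,v_1,\dots$ be independent $\mathcal N(0,I)$ vectors. The observed costs are
\begin{equation*}
  \varphi^\init_l(i)=\obj_i(u_0+\delta v^\init_l),\quad
  \varphi_k(i)=\obj_i(u_k+\delta v_k).
\end{equation*}
The queue starts as $\varphi^\init_0,\dots,\varphi^\init_{\tau-1}$. At iteration $k$, the agents multiply every stored vector by $W$, append $\varphi_k$, and remove the oldest vector $Z_k$. This vector and its probing signal $w_k$ are
\begin{equation*}
  (Z_k,w_k)=
  \begin{cases}
    (W^{k+1}\varphi^\init_k,\ v^\init_k)&\text{if }0\le k<\tau,\\
    (W^\tau\varphi_{k-\tau},\ v_{k-\tau})&\text{if }k\ge\tau.
  \end{cases}
\end{equation*}
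With $Z_{-1}=0$, the update is
\begin{equation}\label{eq:update}
\begin{aligned}
  s_k&=\tfrac1\delta(Z_k-Z_{k-1})\odot w_k,\\
  u_{k+1}&=\Proj_\U[u_k-\eta s_k].
\end{aligned}
\end{equation}
For $\U=\R^N$, the projection is the identity. In all cases it is nonexpansive and fixes $\U$, so
\begin{equation}\label{eq:move}
  \norm{u_{k+1}-u_k}\le\eta\norm{s_k}.
\end{equation}

Let $\F_t$ be the $\sigma$-algebra generated by all the $v^\init_l$ and by $v_0,\dots,v_{t-1}$. The signal $v_t$ first affects an update at iteration $t+\tau$. Hence,
\begin{equation}\label{eq:meas}
\begin{gathered}
  u_0,\dots,u_{t+\tau}\ \text{ and }\ s_0,\dots,s_{t+\tau-1}\\
  \text{are $\F_t$-measurable,}
\end{gathered}
\end{equation}
while $v_t$ is independent of $\F_t$.

\section{Performance Guarantees}
Our error measure is $D_k=\E\norm{u_k-u^*}^2$. The accuracy of consensus is described by
\begin{equation*}
  \sigma=\norm{W^\tau-J}_F^2=\tr[(W^\tau-J)^2]=\tr(W^{2\tau})-1,
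\end{equation*}
where we used $W=W^\top$ and $WJ=JW=J$. The step-size condition of \cite{Wang} reads
\begin{equation}\label{eq:step}
  \alpha\triangleq 4NL_0^2\tr(W^{2\tau})\,\eta^2/\delta^2<1 .
\end{equation}
The initialization enters through the finite constants
\begin{align*}
  G&=\max_{1\le r,r'\le\tau}
     \E\norm{\tfrac1\delta(W^r\varphi_0-W^{r'}\varphi^\init_0)\odot v_0}^2,\\
  S&=\max\{G,\ \E\norm{s_0}^2,\ 8N(N+1)L_0^2\},
\end{align*}
of which the first is taken from \cite[Appendix~A]{Wang}.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:obj} and~\ref{ass:W} and \eqref{eq:step} hold. Then $\E\norm{s_k}^2\le S$ for all $k\ge0$. Moreover, for $k\ge\tau+1$,
\begin{equation*}
  \E[s_k\mid\F_{k-\tau}]=\nabla f(u_{k-\tau})+b_k,
  \quad\norm{b_k}^2\le NL_0^2\sigma .
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The next constants serve only to state the result in the form of \cite{Wang}:
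\begin{align*}
  R_0&=\frac G\alpha+\frac{16L_0^2\tr(W^{2\tau})(N+4)^2}{1-\alpha},\\
  R&=\max\{R_0,\ \E\norm{s_0}^2\},\\
  R_f&=\frac{\alpha R}{2\tr(W^{2\tau})}+8L_0^2(N+4)^2,\\
  a_1&=2m\tau R,\qquad a_3=\sigma R_f+L_1\delta^2N,\\
  a_2&=2\tau L_0\sqrt R+\delta^2L_1^2N+2\tau R+4R_f+m\tau R+R .
\end{align*}
Set $p(\eta)=a_1\eta^3+a_2\eta^2+a_3\eta$ and $\rho=1-(m-1)\eta+m\eta^2$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:obj} and~\ref{ass:W} and \eqref{eq:step} hold, with $m>1$. For every $k\ge\tau+1$, the controller \eqref{eq:update} satisfies
\begin{equation}\label{eq:rec}
\begin{aligned}
  D_{k+1}&\le\big(1-(m-1)\eta\big)D_k+q(\eta)\\
         &\le\rho D_k+p(\eta),
\end{aligned}
\end{equation}
where $q(\eta)=N(L_0^2\sigma+L_1\delta^2)\eta+(S+4\tau L_0\sqrt S)\eta^2$. If $|\rho|<1$, then also
\begin{equation}\label{eq:main}
  D_{k+1}\le\rho^{k-\tau}D_{\tau+1}+\frac{p(\eta)}{1-\rho}.
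\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Unconstrained Setting}\label{sec:unconstrained}
For $\U=\R^N$, inequality \eqref{eq:main} is the conclusion of \cite[Theorem~1]{Wang}. Our statement differs from the printed one in two details.

First, we spell out the condition $|\rho|<1$. It is implicit in \cite{Wang}, where $\rho$ is called a linear rate and a geometric series in $\rho$ is summed. For $\rho\ge1$, the last term of \eqref{eq:main} is negative or undefined.

Second, \cite{Wang} uses $R_0$ in place of $R$. All constants thus coincide with the printed ones when $\E\norm{s_0}^2\le R_0$. The constant $G$ is meant to bound the initial steps, but it misses $s_0$, which involves a cost rather than a difference of costs. Section~\ref{sec:example} shows that Theorem~\ref{thm:main} is false with $R_0$ in place of $R$.

\begin{remark}\label{rem:vacuous}
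By \eqref{eq:radius}, no function is both Lipschitz and strongly convex on $\R^N$; this conflict is well known \cite{Nguyen}. Read literally, \cite[Theorem~1]{Wang} is therefore vacuously true. This covers the leftover cases $|\rho|\ge1$ and $\E\norm{s_0}^2>R_0$ of the printed statement, and we offer no other justification for them. Our proof of Theorem~\ref{thm:main} does not argue from this contradiction. It is the same for bounded $\U$, where the hypotheses can be met. Moreover, its central inequality \eqref{eq:descent} needs no strong convexity, only a minimizer, and so has content on $\R^N$ as well.
\end{remark}

\begin{remark}
The proof in \cite{Wang} bounds the second moment of a sum of $\tau$ steps by $\tau R$. These steps need not be orthogonal, and the Cauchy--Schwarz inequality gives only $\tau^2R$. We use just the first moment of the sum, which justifies the factor $\tau$ in $p(\eta)$.
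\end{remark}

\subsection{Constrained Setting}
For bounded $\U$, iterating the first line of \eqref{eq:rec} gives the following limiting error.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if $\eta\le1/(m-1)$, then
\begin{equation*}
  \limsup_{k\to\infty}D_k\le
  \frac{N(L_0^2\sigma+L_1\delta^2)+(S+4\tau L_0\sqrt S)\eta}{m-1}.
\end{equation*}
\end{corollary}

Suppose that $W^\tau\to J$, as happens on a connected graph with positive edge weights and self-weights. Since $S$ does not depend on $\eta$, this bound can be made arbitrarily small by choosing first $\tau$ and $\delta$, and then $\eta$.

By comparison, the bound on $\E\norm{u_{k+1}-u^*}$ in \cite[Theorem~2]{Wang} has the constant term $\eta R'/(1-\rho')$, where $R'\ge2L_0$ and $\rho'=(1-2m\eta+L_1^2\eta^2)^{1/2}$. There $L_1\ge m$, so $\rho'\ge1-m\eta$. Whenever $\rho'<1$, that term is thus at least $2L_0/m$, and the bound already follows from \eqref{eq:radius}.

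\section{An Example on the Initialization}\label{sec:example}
Take $N=\tau=1$, $\U=[-1,1]$, $u_0=0$, and $\obj=C+H$ with a constant $C>0$. Here $H(u)=u^2$ on $\U$ and $H(u)=2|u|-1$ elsewhere. Our assumptions hold with $L_0=L_1=m=2$ and $u^*=0$. Let $\delta=8\eta$, so that $\alpha=1/4$, $\sigma=0$, and $G\le16$. If $p$ is computed with $R_0$, then $\rho\uparrow1$ and $p(\eta)/(1-\rho)\to0$ as $\eta\to0$.

In the same limit, \eqref{eq:update} gives $u_1,u_2\to X$ and $u_3\to\Proj_\U[Y]$ pointwise, where
\begin{equation*}
  X=\Proj_\U[-Cv^\init_0/8],\qquad Y=X-X^2v_1/8 .
\end{equation*}
By bounded convergence, \eqref{eq:main} at $k=2$ would imply $\E\min\{Y^2,1\}\le\E X^2$. However,
\begin{equation*}
  \E\min\{Y^2,1\}\ge\E[Y^2-Y^6]=\E X^2+\tfrac1{64}\E X^4-\E Y^6 .
\end{equation*}
As $C\to0$, we have $\E X^4\sim3(C/8)^4$, while $|Y|\le|X|(1+|v_1|/8)$ gives $\E Y^6=O(C^6)$. Hence, for a small fixed $C$ and all sufficiently small $\eta$, the bound \eqref{eq:main} fails if $R$ is replaced by $R_0$.

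\section{Conclusion}
The mean-square bound of \cite{Wang}, for $|\rho|<1$ and with the first step included in its moment constant, follows from one moment induction and one approximate subgradient inequality. The same argument covers the projected controller. It still relies on globally Lipschitz costs, so unconstrained problems with quadratic costs call for a different moment estimate.

\appendix

\subsection{A Supporting Lemma}
A gradient of $f$ taken at any point $z$ acts as an approximate subgradient at any other point $u$.

\begin{lemma}\label{lem:stale}
Under Assumption~\ref{ass:obj}, for all $u,z\in\R^N$,
\begin{align*}
  \nabla f(z)^\top(u-u^*)\ge{}&\obj(u)-\obj(u^*)\\
  &-\tfrac12L_1\delta^2N-2L_0\norm{u-z}.
\end{align*}
\end{lemma}
\begin{proof}
Write $u-u^*=(z-u^*)+(u-z)$. Since $f$ is convex and $L_0$-Lipschitz,
\begin{align*}
  \nabla f(z)^\top(u-u^*)&\ge f(z)-f(u^*)-L_0\norm{u-z}\\
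  &\ge f(u)-f(u^*)-2L_0\norm{u-z}.
\end{align*}
Now apply \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
We bound the second moment by induction on $k$. The case $k=0$ holds by the definition of $S$. For $1\le k\le\tau$, the step $s_k$ has the law of the vector in the definition of $G$, with $r=\min\{k+1,\tau\}$ and $r'=k$. For $k=t+\tau$ with $t\ge1$,
\begin{equation}\label{eq:sk}
  s_k=\tfrac1\delta\big(W^\tau(\varphi_t-\varphi_{t-1})\big)\odot v_t .
\end{equation}
Each row of $W^\tau$ is a probability vector, so the Lipschitz property and \eqref{eq:move} give
\begin{equation*}
  \norm{s_k}\le L_0\big(\tfrac\eta\delta\norm{s_{t-1}}+\norm{v_t-v_{t-1}}\big)\norm{v_t}.
\end{equation*}
By \eqref{eq:meas}, $s_{t-1}$ is independent of $v_t$. Also, $\E[\norm{v_t-v_{t-1}}^2\norm{v_t}^2]=\E\norm{v_t}^4+N^2=2N(N+1)$. The induction hypothesis, \eqref{eq:step}, and $\tr(W^{2\tau})\ge1$ now yield
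\begin{equation*}
  \E\norm{s_k}^2\le\frac{2NL_0^2\eta^2}{\delta^2}S+4N(N+1)L_0^2\le\frac S2+\frac S2 .
\end{equation*}

Next, condition \eqref{eq:sk} on $\F_t$. The term with $\varphi_{t-1}$ has mean zero, and \eqref{eq:gauss} gives
$\E[s_k(i)\mid\F_t]=\sum_j(W^\tau)_{ij}\,\partial_if_j(u_t)$.
With $J$ in place of $W^\tau$, this sum would be $\partial_if(u_t)$. Thus $b_k=\sum_jc_j\odot\nabla f_j(u_t)$, where $c_j$ is the $j$-th column of $W^\tau-J$, and
$\norm{b_k}\le L_0\sum_j\norm{c_j}\le L_0\sqrt{N\sigma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $t=k-\tau\ge1$ and $x=u_k-u^*$. By \eqref{eq:move} and Lemma~\ref{lem:step}, all iterates are square integrable and
\begin{equation}\label{eq:drift}
  \E\norm{u_k-u_t}\le\tau\eta\sqrt S .
\end{equation}
By \eqref{eq:meas}, $x$ is $\F_t$-measurable. Expanding $\norm{u_{k+1}-u^*}^2\le\norm{x-\eta s_k}^2$ and using Lemma~\ref{lem:step}, we get
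\begin{equation*}
  D_{k+1}\le D_k-2\eta\,\E[(\nabla f(u_t)+b_k)^\top x]+\eta^2S .
\end{equation*}
Bound the gradient term by Lemma~\ref{lem:stale}, with $(u,z)=(u_k,u_t)$, and by \eqref{eq:drift}. Bound the bias term by $-2b_k^\top x\le\norm{x}^2+NL_0^2\sigma$. This gives
\begin{equation}\label{eq:descent}
  D_{k+1}\le(1+\eta)D_k-2\eta\,\E[\obj(u_k)-\obj(u^*)]+q(\eta),
\end{equation}
and \eqref{eq:growth} turns it into the first line of \eqref{eq:rec}.

For the second line, note that $L_0^2\le S\le R$ and $NL_0^2\le R_f$. Hence $N(L_0^2\sigma+L_1\delta^2)\le a_3$ and
\begin{equation*}
  S+4\tau L_0\sqrt S\le R+2\tau L_0\sqrt R+2\tau R\le a_2 .
\end{equation*}
So $q(\eta)\le p(\eta)$, and clearly $1-(m-1)\eta\le\rho$.

If $0\le\rho<1$, iterating \eqref{eq:rec} proves \eqref{eq:main}. If $-1<\rho<0$, then $\eta>1/m$, so every $D_l$ is at most $4L_0^2\eta^2$ by \eqref{eq:radius}. Since $R\ge16L_0^2$,
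\begin{equation*}
  D_{k+1}-\rho^{k-\tau}D_{\tau+1}\le8L_0^2\eta^2\le\frac{R\eta^2}2\le\frac{p(\eta)}{1-\rho}.\qedhere
\end{equation*}
\end{proof}

\end{document}
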